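# Sharp Limits on the Stability of Global ℓ_p-ℓ_1 Minimizers in Impulsive Noise for p < 1

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the global minimizers of $\|Az-y\|_p^p+\mu\|z\|_1$ with $p<1$, a formulation proposed for compressive sensing in impulsive noise. We show that their error need not be proportional to the noise level, even if $\mu$ is chosen with knowledge of the signal and the noise. For $0<p<1$, under the restricted isometry property alone, the worst-case error for signals of norm $R$ and small noise of ℓ_p-norm $\epsilon$ has order $\epsilon^pR^{1-p}$. We then consider symmetric α-stable noise of scale $\gamma$ with $\alpha<2$, a Gaussian $m\times n$ matrix with $n\ge2m$, and sufficiently sparse signals with entries of comparable size. Up to a power of $\log(en/m)$, the best error scales as $\gamma^\theta$, where $\theta=\alpha(2-p)/(2+\alpha-2p)<1$. This law starts at an explicit signal-to-noise threshold and holds until the error is $m^{1/\alpha-1/2}$ times the noise scale. The lower bound also holds for every matrix with orthonormal rows and bounded $n/m$. Both bounds extend to ℓ_q penalties with $p<q\le1$. For the ℓ_1 penalty, proportional dimensions, equal signal magnitudes and $0<p<\min(1,\alpha)$, we determine the leading constant.**

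***Index Terms*—α-stable noise, compressive sensing, ℓ_p data fitting, lower bounds, noise sensitivity, regularization path.**

## I. Introduction

In compressive sensing, an $s$-sparse signal $x\in\mathbb R^n$ is estimated from

$$y=Ax+\xi,$$

where $A\in\mathbb R^{m\times n}$, $m<n$, and $\xi$ is noise. If $\xi$ is impulsive, the quadratic loss is commonly replaced by the ℓ_1 loss [2], which has strong guarantees under very heavy tails [3].

Wen, Liu, Liu, Qiu and Yu [1] proposed the ℓ_p loss and recommended $p<1$ for highly impulsive noise. Up to a positive factor, their objective is the case $q=1$ of

$$F_\mu(z)=\|Az-y\|_p^p+\mu\|z\|_q^q. \tag{1}$$

Other values of $q$ are used, for example, in [4]. The recovery guarantee in [1], however, is proved for the constrained problem

$$\min_z\|z\|_1\quad\text{subject to}\quad\|Az-y\|_p\le\epsilon. \tag{2}$$

Under the restricted isometry property (RIP), it bounds the error by $C\epsilon$ whenever $\|\xi\|_p\le\epsilon$. For $p<1$ the two problems are not equivalent. The algorithm and the parameter selection rule of [1] concern (1), so we ask how much of the guarantee carries over.

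To cover every selection rule at once, we study

$$\mathrm{err}^*=\inf\{\|\hat x-x\|_2:\ \mu>0,\ \hat x\text{ is a global minimizer of }F_\mu\}.$$

The closest results known to us do not determine this quantity. In [5] and [6], the ℓ_p loss with $p<1$ is shown to tolerate more outliers than the ℓ_1 loss, but it is not traded against a penalty. The theory of smooth nonconvex losses in [7] concerns stationary points near the signal. An example in [8] shows that least squares with a nonconvex penalty can miss the sparse solution for every parameter value. The exact low-noise analyses in [11] and [12] treat convex programs, whose error is linear in the noise level.

The obstruction found here comes from two conflicting requirements. The loss grows more slowly than the penalty, so $\mu$ must be small for a strong signal to be preferred to zero. A small $\mu$, in turn, makes it profitable to fit all outliers of moderate size exactly.

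### A. Contributions

First, for $0<p<1$ and $q=1$, we show that the linear bound of [1] fails for (1). Under the RIP, the sharp replacement for small $\epsilon/R$ is $\epsilon^pR^{1-p}$, where $R$ bounds the signal norm.

Second, we treat symmetric α-stable (SαS) noise for all $0<\alpha<2$ and $0\le p<q\le1$. For Gaussian matrices with $n\ge2m$ and sufficiently sparse signals with comparable entries, we determine $\mathrm{err}^*$ above a signal-to-noise threshold, up to a power of $\log(en/m)$. Until it saturates, the error has the exponent

$$\theta=\frac{\alpha(2-p)}{2(q-p)+\alpha(2-q)}<1 \tag{3}$$

in the noise scale. For bounded $n/m$, it can exceed the error of ℓ_1-ℓ_1 recovery by a factor of order at least $m^{1/\alpha-1/2}$.

Third, we find the leading constant for $q=1$ and $0<p<\min(1,\alpha)$, with proportional dimensions and equal signal magnitudes. The proof shows that accurate minimizers have sparse residuals. This reduces the nonconvex problem to basis pursuit combined with the scalar ℓ_p proximity operator.

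We use two established tools: the ℓ_1 quotient property [9], [10], and the combination of Gordon's inequality [13] with a linearized ℓ_1-norm, as in [11], [12]. Our lower bounds concern global minimizers. They do not contradict the experiments in [1], which use a local method started from the solution for $p=1$.

### B. Outline and Notations

Section II treats the RIP setting, Section III gives the exponent in SαS noise, and Section IV gives the constant. Section V concludes. The proofs are in the appendices.

*Notations:* We set $|t|^0=1$ for $t\ne0$ and $|0|^0=0$. Global minimizers exist because $F_\mu$ is coercive and lower semicontinuous. The vector $z_I$ agrees with $z$ on $I$ and vanishes elsewhere. The restricted isometry constant of order $2s$ is $\delta_{2s}$, and $Z$ is a standard normal variable. Positive constants $c,C$ may change from line to line.

## II. Worst-Case Stability Under the RIP

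*Theorem 1:* Let $q=1$, $0<p<1$, $0<\delta_0<\sqrt2-1$, $s\ge1$ and $0<\epsilon\le R$.

(i) There are $c,C$, depending only on $p,\delta_0$, with the following property. If $\delta_{2s}\le\delta_0$, $x$ is $s$-sparse, $\|x\|_2\le R$ and $\|\xi\|_p\le\epsilon$, then every global minimizer for $\mu=cR^{p-1}/\sqrt s$ satisfies

$$\|\hat x-x\|_2\le C\epsilon^pR^{1-p}.$$

(ii) If $(\epsilon/R)^{1-p}\le1/5$, there are a matrix with $m<n$ and $\delta_{2s}\le\delta_0$, an $s$-sparse signal of norm $R$, and a noise vector whose only nonzero entry is $\epsilon$, such that

$$\mathrm{err}^*\ge\frac{\sqrt{\delta_0}}{18}\,\epsilon^pR^{1-p}.$$

*Proof:* See Appendix A. ■

*Remark:* Thus $\mathrm{err}^*/\epsilon$ is unbounded under the hypotheses of [1, Theorem 1]. The example uses a nearly rank-deficient matrix. The next section shows that a sublinear law also holds for well-conditioned matrices and random noise.

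## III. The Error Exponent in SαS Noise

### A. Setting

From now on, the entries of $\xi$ are i.i.d. and independent of $A$, with characteristic function $\exp(-\gamma^\alpha|t|^\alpha)$ and $0<\alpha<2$. Put $L=\log(en/m)$. We use two matrix models.

- **(G)** The entries of $A$ are i.i.d. $\mathcal N(0,1)$, $n\ge2m$, and $1\le s\le c_1m/L$, where $c_1$ is a small absolute constant.
- **(O)** $A$ is any matrix with $AA^T=nI_m$, and $1\le s\le m\le n\le Km$ for a fixed $K$.

Rescaling $A$ and $y$ together only rescales $\mu$. Hence (O) covers the orthonormal Gaussian and partial DCT matrices of [1] when $n/m$ is bounded.

Call an $s$-sparse signal of norm $R$ *flat* if at least $s/2$ of its entries have magnitude at least $R/(2\sqrt s)$. Define

$$b=q-p+\alpha\Big(1-\frac q2\Big),\qquad
\tau=\left[\Big(\frac R\gamma\Big)^{q-p}\Big(\frac sm\Big)^{1-q/2}\right]^{1/b},$$

$$\mathcal E=\gamma\,\big[\min\{\max(\tau,1),\,m^{1/\alpha}\}\big]^{1-\alpha/2}. \tag{4}$$

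For $1\le\tau\le m^{1/\alpha}$, this equals

$$\mathcal E=R\,(\gamma/R)^\theta\,(s/m)^{(2-q)(2-\alpha)/(4b)}.$$

Fix a failure probability $\delta\in(0,1)$. Constants may depend on $\alpha,p,q,\delta$, and on $K$ when $n\le Km$ is assumed.

### B. Lower Bound

*Theorem 2:* Let $0\le p<q\le1$, $m\ge C$ and $\tau\ge C$. With probability at least $1-\delta$, every flat $s$-sparse signal of norm $R$ satisfies

$$\mathrm{err}^*\ge c\,\mathcal E/\sqrt L\quad\text{under (G)},\qquad
\mathrm{err}^*\ge c\,\mathcal E\quad\text{under (O)}.$$

*Proof:* See Appendix B. ■

### C. Matching Upper Bound

*Theorem 3:* Assume (G), $0\le p\le q\le1$, $q>0$ and $m\ge C$. There is a deterministic $\mu$ such that, with probability at least $1-\delta$, for every $s$-sparse $x$ with $\|x\|_2\le R$, every global minimizer satisfies

$$\|\hat x-x\|_2\le CL^\beta\,\mathcal E.$$

Here $\beta$ depends only on $\alpha,p,q$.

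*Proof:* See Appendix C. ■

*Corollary 1:* Assume (G), $n\le Km$, $q=1$ and $m\ge C$. With probability at least $1-\delta$, for every $s$-sparse $x$ of any norm, each of the following lies within $C\gamma$ of $x$:

(i) every global minimizer of (1) with $p=1$ and a suitable $\mu$;

(ii) every solution of (2) with $0<p<1$ and $\epsilon=\|\xi\|_p$;

(iii) some local minimizer of (1) with $0\le p<1$ and a suitable $\mu$.

*Proof:* See Appendix C. ■

*Remark:* Parts (i) and (ii) serve as benchmarks; related results appear in [3] and [6]. Together with Theorem 2, they show that the loss of accuracy comes from global minimization of the penalized form.

For bounded $n/m$, Theorems 2 and 3 give $\mathrm{err}^*\asymp\mathcal E$. With $q=1$, the exponent is $3/4$ for $(\alpha,p)=(1,0.5)$ and $3/7$ for $(\alpha,p)=(0.5,0.2)$. Both pairs lie in the range tested in [1]. If $s$ is proportional to $m$, the sublinear law starts at a constant value of $R/\gamma$. Taking $q=p>0$ restores a linear bound, since then $\mathcal E=\gamma$.

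## IV. The Exact Constant

Let $q=1$, $n/m\to K<\infty$ and $s/m\to\rho\ge0$. Define

$$d(t)=\rho(1+t^2)+(K-\rho)E(|Z|-t)_+^2.$$

Let $\zeta>0$ solve $\rho+(K-\rho)P(|Z|>\zeta)=1$. Under (G) we have $d(\zeta)<1$ (see Appendix D). Put

$$\kappa=\frac{\sqrt{1-d(\zeta)}}{\zeta},\qquad \chi=\sqrt{\frac{d(\zeta)}{1-d(\zeta)}}.$$

The noise enters through the optimal value of the ℓ_p proximity problem,

$$H(a)=\min_v\{|v|^p+(a-v)^2/2\}.$$

With $c_\alpha=\Gamma(1+\alpha)\sin(\pi\alpha/2)/\pi$, set

$$B_0=c_\alpha\int_{\mathbb R}H(a)|a|^{-1-\alpha}\,da,\qquad B=\frac{2(\alpha-p)}{2-p}B_0.$$

The integral is finite for $p<\alpha<2$, since $H(a)\le\min(a^2/2,|a|^p)$. Finally, let

$$V(\mu)=\chi\left[(B\gamma^\alpha)^{2-p}\Big(\frac{\kappa\mu}{\sqrt m}\Big)^{\alpha-2}\right]^{1/(2+\alpha-2p)},$$

$$\mu_c=\inf_{\|z\|_1<\|x\|_1}\frac{\|A(z-x)\|_p^p}{\|x\|_1-\|z\|_1}.$$

The number $\mu_c$ is the largest parameter for which $x$ minimizes the noiseless objective. It does not depend on $\xi$.

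*Theorem 4:* Assume (G), $q=1$ and $0<p<\min(1,\alpha)$. Let $x$ have $s$ nonzero entries of magnitude $R/\sqrt s$. Suppose that $m\to\infty$ with $n/m\to K$, $s/m\to\rho$, $\tau\to\infty$ and $\tau=o(m^{1/\alpha})$. Then

$$\mathrm{err}^*/V(\mu_c)\to1\quad\text{in probability}.$$

Moreover, $\mu_c\asymp mR^{p-1}/\sqrt s$ with probability tending to one. If $\rho=0$, then

$$\mu_c=\big(E|Z|^p+o_P(1)\big)\,mR^{p-1}/\sqrt s,$$

so the leading term is fully explicit.

*Proof:* See Appendix D. ■

*Remark:* The proof also locates a jump in the regularization path. Fix a small $\eta>0$. For $\mu\ge(1+\eta)\mu_c$, the error is at least $c\eta R$. At $\mu=(1-\eta)\mu_c$, every minimizer already fits all but $o_P(m)$ of the noisy measurements exactly.

## V. Conclusion

For $p<1$, no choice of $\mu$ gives the global minimizers of the penalized ℓ_p-ℓ_1 problem the stability of its constrained counterpart. For $0<p<1$, the sharp exponent under the RIP is $p$. For Gaussian matrices and flat signals in SαS noise, it is given by (3) over the range $C\le\tau\le m^{1/\alpha}$. We have not determined the exact power of $L$ when $n/m$ is unbounded. We also make no claim that the algorithm of [1] finds the local minimizer in Corollary 1(iii).

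## Appendix A: Proof of Theorem 1

In all appendices, $h=\hat x-x$, $r=\|h\|_2$, and $T$ is the support of $x$. We repeatedly use the subadditivity of $|\cdot|^p$ and $|\cdot|^q$.

(i) Let $\Delta=(\|\hat x\|_1-\|x\|_1)/\sqrt s$. By [10, Theorems 4.25 and 6.13], the RIP implies, for any vector $\hat x$,

$$r\le D_1\Delta+D_2\|Ah\|_2,$$

where $D_1,D_2$ depend only on $\delta_0$. From $F_\mu(\hat x)\le F_\mu(x)$ and $\|Ah\|_2\le\|Ah\|_p$ we obtain

$$\|Ah\|_2^p+cR^{p-1}\Delta\le2\epsilon^p.$$

If $\Delta\ge0$, both terms are bounded, and $r\le C(\epsilon^pR^{1-p}+\epsilon)$.

If $\Delta<0$, then $r\le D_2\|Ah\|_2$ and $-\Delta\le\min(r,R)\le r^pR^{1-p}$. Hence $(D_2^{-p}-c)r^p\le2\epsilon^p$. Take $c=D_2^{-p}/2$ and use $\epsilon\le\epsilon^pR^{1-p}$.

(ii) Put

$$N=\lceil2s/\delta_0\rceil\le3s/\delta_0,\qquad D=\sqrt s\,\epsilon^pR^{1-p}/5,\qquad \vartheta=\epsilon/D\le1.$$

Let $w=\mathbf 1/\sqrt N\in\mathbb R^N$ and $x_1=(R/\sqrt s)\mathbf 1\in\mathbb R^s$. Take $A=\mathrm{diag}(A_1,A_2,A_3)$, where:

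- $A_1$ is orthogonal and $A_1x_1=Re_1$;
- $A_2=I_N-(1-\vartheta)ww^T$;
- $A_3$ is $(N-1)\times N$, with $A_3^TA_3=I_N-ww^T$.

A $2s$-sparse vector $z$ satisfies $\langle z,w\rangle^2\le(2s/N)\|z\|_2^2$, so $\delta_{2s}\le\delta_0$. Set $x=(x_1,0,0)$ and $\xi=(0,\epsilon e_1,0)$. The objective separates over the three blocks.

We may assume $r\le R/2$, since otherwise the bound holds. Then $\|\hat x_1\|_1\ge\sqrt sR/2$. Comparison with zero in the first block gives $\mu\|\hat x_1\|_1\le R^p$, so $\mu\le2R^{p-1}/\sqrt s$.

In the second block, $\epsilon A_2^{-1}e_1$ has nonnegative entries with sum $D$. Its cost is $\mu D\le2\epsilon^p/5$. If $\mathbf 1^Tz\le D/2$, the residual $\epsilon e_1-A_2z$ has sum at least $\epsilon/2$, so $z$ costs at least $(\epsilon/2)^p>2\epsilon^p/5$. Therefore $\mathbf 1^T\hat x_2>D/2$, and $r>D/(2\sqrt N)$ gives the claim. ■

## Appendix B: Proof of Theorem 2

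In the remaining appendices we scale $x$ and $\xi$ so that $\gamma=1$. Write

$$u=Ah,\qquad v=y-A\hat x=\xi-u,\qquad
\bar\mu=\bar\mu(R)=mR^{p-q}s^{q/2-1}=m^{q/2}\tau^{-b}.$$

The SαS density is continuous, positive and asymptotic to $c_\alpha|t|^{-1-\alpha}$ [14]. Thus, for $t\ge1$,

$$P(t<|\xi_i|\le2t)\ge ct^{-\alpha},\qquad P(|\xi_i|>t)\le Ct^{-\alpha},\qquad
E\,\xi_i^2\mathbf 1_{|\xi_i|\le t}\le Ct^{2-\alpha}. \tag{5}$$

Let $k=c_0m/L$ for a small absolute constant $c_0$. We take $c_1\le c_0/64$, so that $s\le k/64$. We need three lemmas.

*Lemma 1:* Under (G), the following hold with probability at least $1-Ce^{-cm}$.

(a) $\|Az\|_2\le2\sqrt m\max(\|z\|_2,\|z\|_1/\sqrt k)$ for all $z$.

(b) If $\|z\|_1\le\sqrt k\|z\|_2$, then at least $3m/4$ entries of $Az$ have magnitude at least $\|z\|_2/10$.

(c) Every $e\in\mathbb R^m$ equals $Ag$ for an $m$-sparse $g$ with $\|g\|_1\le C\|e\|_2/\sqrt L$.

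Under (O), part (c) holds with a constant depending on $K$.

*Lemma 2:* Suppose that $p<q$ and Lemma 1(c) holds. For every global minimizer and every $t>0$,

$$\#\{i:0<|v_i|\le t\}\le C\big(\mu\,m^{1-q}t^{q-p}\big)^{2/(2-q)}.$$

*Lemma 3:* Suppose in addition that $\#\{i:t<|\xi_i|\le2t\}\ge c_2mt^{-\alpha}$. There is $c_3>0$, depending also on $c_2$, such that every global minimizer with $\mu\le c_3m^{q/2}t^{-b}$ satisfies

$$\|u\|_2^2\ge\tfrac12c_2\,mt^{2-\alpha}.$$

*Proof of Lemma 1:* The set $\{\|z\|_2\le1,\ \|z\|_1\le\sqrt k\}$ has Gaussian width $W\le C\sqrt{k\log(en/k)}$ [15]. Since

$$k\log(en/k)\le c_0\big(2+\log(1/c_0)\big)m,$$

we can make $W/\sqrt m$ smaller than any absolute constant. By Chevet's inequality, the supremum of $\|Az\|_2$ over this set has mean at most $\sqrt m+W$. Gaussian concentration gives (a).

For (b), take $\psi(t)=\min\{1,(10|t|-1)_+\}$, so that $E\psi(Z)>0.84$. Symmetrization and contraction [16] give

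$$E\sup_z\Big|\frac1m\sum_i\psi((Az)_i)-E\psi(Z)\Big|\le\frac{4\,\mathrm{Lip}(\psi)\,W}{\sqrt m}, \tag{6}$$

where $z$ ranges over the unit vectors of the set. By the bounded differences inequality, the supremum is at most $0.09$ with the required probability. This proves (b).

Apart from sparsity, (c) is the Gaussian ℓ_1 quotient property for $n\ge2m$ [9], [10, Ch. 11]. Under (O), the vector $g=A^Te/n$ has $\|g\|_1\le\|e\|_2$. In either case, a basic solution of $\min\{\|g\|_1:Ag=e\}$ is $m$-sparse. ■

*Proof of Lemma 2:* Let $I=\{i:t/2<|v_i|\le t\}$, and take $g$ from (c) with $Ag=v_I$. Then $\|g\|_q^q\le m^{1-q}\|g\|_1^q$. The inequality $F_\mu(\hat x)\le F_\mu(\hat x+g)$ gives

$$|I|(t/2)^p\le\mu\|g\|_q^q\le C\mu m^{1-q}|I|^{q/2}t^q.$$

Solve for $|I|$ and sum over the levels $t,t/2,t/4,\dots$. The series is geometric because $q>p$. ■

*Proof of Lemma 3:* By Lemma 2, at most $Cc_3^{2/(2-q)}mt^{-\alpha}$ indices satisfy $0<|v_i|\le3t$. For small $c_3$, at least $c_2mt^{-\alpha}/2$ indices therefore satisfy $t<|\xi_i|\le2t$ and either $v_i=0$ or $|v_i|>3t$. At each of them, $|u_i|=|\xi_i-v_i|\ge t$. ■

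*Proof of Theorem 2:* Suppose first that $r\le R/8$ and $\|u\|_2\le\sqrt mR$. At most $s/4$ entries of $h$ exceed $R/(4\sqrt s)$ in magnitude. By flatness, $\|\hat x\|_q^q\ge cs^{1-q/2}R^q$. In both models, $\|Ax\|_2\le C\sqrt mR$. Comparison with zero gives

$$\mu\|\hat x\|_q^q\le\|y\|_p^p-\|y-A\hat x\|_p^p\le\|A\hat x\|_p^p\le CmR^p.$$

Hence $\mu\le C\bar\mu=Cm^{q/2}\tau^{-b}$.

Take $t=c\min(\tau,m^{1/\alpha})$ with $c$ small. Our assumptions ensure $t\ge1$. By (5) and Chebyshev's inequality, the counting hypothesis of Lemma 3 holds with probability at least $1-\delta/2$. Its hypothesis on $\mu$ also holds, so $\|u\|_2\ge c\sqrt m\,\mathcal E$.

Since $1\le\tau^b\le R^{q-p}$ and $b>q-p$, we have $\mathcal E\le\tau\le R$. Thus, whether or not the initial supposition holds,

$$\max(r,\|u\|_2/\sqrt m)\ge c\,\mathcal E.$$

Under (O), $\|u\|_2\le\sqrt{Km}\,r$, which finishes the proof.

Under (G), we claim that almost surely every minimizer is $m$-sparse. Otherwise, choose $m+1$ indices in its support and a nonzero kernel vector supported on them. For $q<1$, the penalty is locally strictly concave along this vector, contradicting minimality. For $q=1$, minimality forces the sign vector to be orthogonal to it. This has probability zero for each of the finitely many index sets and sign patterns.

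Thus $h$ is $2m$-sparse, and Lemma 1(a) gives

$$\|u\|_2\le C\sqrt{mL}\,r. \tag{7}$$

This proves the theorem. ■

## Appendix C: Proofs of Theorem 3 and Corollary 1

For $t\ge1$, let $J=\{i:|\xi_i|>t\}$. We use the conditions

$$|J|\le C_1mt^{-\alpha},\qquad \|\xi_{J^c}\|_2\le\sqrt m\,\nu,\qquad
\nu=C_1\min(t,m^{1/\alpha})^{1-\alpha/2}. \tag{8}$$

For each fixed $t$, they hold with probability at least $1-\delta/4$, with $C_1\ge1$ depending only on $\alpha,\delta$. This follows from (5) and Markov's inequality. For $t>m^{1/\alpha}$, we also use that $\max_i|\xi_i|\le Cm^{1/\alpha}$ with the required probability.

*Lemma 4:* Fix $M\ge1$, and assume (8) and the conclusions of Lemma 1. Let $g$ be given by Lemma 1(c) with $Ag=\xi_{J^c}$. There is a constant $t_0$, depending also on $M$, with the following property. Suppose that

$$t\ge t_0L^{2/\alpha},\qquad 1\le\frac{\mu k^{1-q/2}}{8C_1mt^{-b}}\le M,\qquad \mu\le\frac{\bar\mu(R)}{160}.$$

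If $x$ is $s$-sparse, $F_\mu(\hat x)\le F_\mu(x+g)$ and $\min(\|x\|_2,r)\le R$, then

$$r+\|u\|_2/\sqrt m\le C\nu',\qquad \nu'=L^{(1-q)/q}\nu.$$

*Proof of Lemma 4:* Put $\Lambda=\mu k^{1-q/2}$ and $N=k^{1/2-1/q}\|h\|_q$. Interpolation between ℓ_q and ℓ_2 gives $\|h\|_1/\sqrt k\le\max(r,N)$. Hence $\|u\|_2\le2\sqrt m\max(r,N)$, and it suffices to bound this maximum.

Lemma 1(c) gives $\mu\|g\|_q^q\le C\Lambda\nu'^q$. The comparison with $x+g$ therefore yields

$$\sum_{i\notin J}|\xi_i-u_i|^p+\mu(\|\hat x\|_q^q-\|x\|_q^q)\le C\Lambda\nu'^q+S, \tag{9}$$

where $S=\sum_{i\in J}(|\xi_i|^p-|\xi_i-u_i|^p)$. Each term of $S$ is at most

$$|\xi_i|^p\min(1,|u_i|/|\xi_i|)\le\min(|u_i|^p,\ t^{p-q}|u_i|^q). \tag{10}$$

*Case 1: $N\ge r$.* By (10) and Hölder's inequality,

$$S\le t^{p-q}|J|^{1-q/2}\|u\|_2^q\le2C_1mt^{-b}N^q\le\Lambda N^q/4.$$

Since $s\le k/64$,

$$\mu(\|\hat x\|_q^q-\|x\|_q^q)\ge\mu(\|h\|_q^q-2\|h_T\|_q^q)\ge\Lambda(N^q-r^q/4).$$

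Now (9) gives $N\le C\nu'$.

*Case 2: $N<r$.* Suppose that $r\ge60\nu'$. At most $m/9$ indices outside $J$ have $|\xi_i|>r/20$, and $|J|\le m/8$ for large $t_0$. Lemma 1(b) then leaves at least $m/2$ indices outside $J$ with $|\xi_i-u_i|\ge r/20$. Together with (10), this gives, for large $t_0$,

$$\sum_{i\notin J}|\xi_i-u_i|^p\ge\frac{mr^p}{40},\qquad
S\le|J|^{1-p/2}(2\sqrt m\,r)^p\le\frac{mr^p}{160}. \tag{11}$$

Also,

$$\mu(\|x\|_q^q-\|\hat x\|_q^q)\le\mu s^{1-q/2}\min(\|x\|_2,r)^q\le\mu s^{1-q/2}R^{q-p}r^p\le\frac{mr^p}{160}.$$

Thus (9) implies $mr^p/80\le C\Lambda\nu'^q$. But $b-(q-p)(1-\alpha/2)=\alpha(1-p/2)\ge\alpha/2$, so

$$\Lambda\nu'^q\le\Lambda\nu'^{\,q-p}r^p\le CML\,t^{-\alpha/2}\,mr^p.$$

This is a contradiction for large $t_0$. Hence $r<60\nu'$. ■

*Proof of Theorem 3:* Let $\beta_0=\max(2/\alpha,1/b)$, and choose

$$t=C_2L^{\beta_0}\max(\tau,1),\qquad \mu=8C_1mt^{-b}k^{q/2-1}.$$

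Then $\mu\le CC_2^{-b}\bar\mu$. For large $C_2$, Lemma 4 applies to every global minimizer. It gives the theorem with $\beta=\beta_0+(1-q)/q$. ■

*Proof of Corollary 1:* Part (i) is Theorem 3 with $p=q=1$, for which $\tau\le1$.

For (ii), use (8) with a large constant $t$. Since $\|\hat x\|_1\le\|x\|_1$, we have $\|h\|_1\le2\sqrt s\,r$. Feasibility gives $\sum_{i\notin J}|\xi_i-u_i|^p\le mt^p+S$. Either $r<60\nu$, or (11) applies and yields $r\le C$.

For (iii), let $R_0\ge1$ be a constant, and take $t=C_2R_0^{(1-p)/b}$ and $\mu=8C_1mt^{-b}/\sqrt k$. For large $C_2$, independent of $R_0$, the conditions on $t,\mu$ in Lemma 4 hold with $R=R_0$. Also $\nu\le CR_0^{1-\alpha/2}$.

We have $\|g\|_2\le C\nu$, because either $\|g\|_2<\|g\|_1/\sqrt k$ or Lemma 1(b) applies to $g$. For large $R_0$, the closed ball of radius $R_0$ about $x$ thus contains $x+g$. By Lemma 4, a minimizer of $F_\mu$ over this ball has $r\le CR_0^{1-\alpha/2}<R_0$. It is therefore a local minimizer. ■

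## Appendix D: Proof of Theorem 4

Here $q=1$, $2b=2+\alpha-2p$, $L$ is bounded and $R\ge\tau\to\infty$. Let $\mathcal D$ be the subdifferential of the ℓ_1-norm at $x$, and put

$$f(z)=\max_{a\in\mathcal D}\langle a,z\rangle=\langle\mathrm{sign}(x),z\rangle+\|z_{T^c}\|_1.$$

Convexity and the inequality $|a|\le(a^2+x_j^2)/(2|x_j|)$, for $j\in T$, give

$$f(z)\le\|x+z\|_1-\|x\|_1\le f(z)+\frac{\sqrt s}{2R}\|z\|_2^2. \tag{12}$$

Gaussian integration by parts shows that the derivative of $a^2(1-d(1/a))$ is

$$2a\,[1-\rho-(K-\rho)P(|Z|>1/a)].$$

Hence $\zeta$ maximizes $(1-d(t))/t^2$. This maximum is positive. For $\rho=0$, we have $d(t)\to0$. For $\rho>0$, take $t^2=2\log(K/\rho)$ and use $E(|Z|-t)_+^2\le e^{-t^2/2}$. This gives $d(t)\le2\rho\log(eK/\rho)<1$ for small $c_1$. Therefore $d(\zeta)<1$ and

$$1-d(t)\le\kappa^2t^2\quad\text{for all }t>0. \tag{13}$$

We prove three lemmas.

*Lemma 5:* (a) For every $\eta>0$ there is $\eta'>0$ such that, with probability tending to one, every $z$ with $\|Az-\xi\|_0\le\eta'm$ satisfies

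$$\sqrt{\|Az\|_2^2+m\|z\|_2^2}\le\zeta f(z)+\big(\sqrt{d(\zeta)}+\eta\big)\sqrt m\,\|z\|_2.$$

(b) If $e$ is independent of $A$, then with probability tending to one there is $z$ with

$$Az=e,\qquad f(z)\le(\kappa+o_P(1))\|e\|_2,\qquad \|z\|_2\le C\|e\|_2/\sqrt m.$$

*Lemma 6:* For fixed $M$, uniformly over $t\in[\tau/M,M\tau]$,

$$Q(t):=\frac1m\min_{v'}\Big\{\|v'\|_p^p+\tfrac12t^{p-2}\|\xi-v'\|_2^2\Big\}=(1+o_P(1))B_0t^{p-\alpha}.$$

*Lemma 7:* For fixed $M\ge1$ there is $c_M>0$ such that $r=(1+o_P(1))V(\mu)$, uniformly over $\mu\in[\bar\mu/M,M\bar\mu]$ and global minimizers with $r\le c_MR$.

*Proof of Lemma 5:* We use Gordon's inequality [13] in the following form. For unit vectors $z_i,w_{ij}$, deterministic offsets $a_{ij}$, and independent standard Gaussian vectors $G\in\mathbb R^n$, $G'\in\mathbb R^m$,

$$E\max_i\min_j[\langle w_{ij},Az_i\rangle+a_{ij}]
\le E\max_i\min_j[\langle G,z_i\rangle+\langle G',w_{ij}\rangle+a_{ij}]. \tag{14}$$

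To check its hypotheses, add an independent standard normal to the left process. The two covariances then differ by $(1-\langle z_i,z_{i'}\rangle)(1-\langle w_{ij},w_{i'j'}\rangle)\ge0$, with equality for $i=i'$. Compact index sets follow by approximation. The left max-min is 1-Lipschitz in $A$, so it has Gaussian concentration.

Direct calculation gives $E\,\mathrm{dist}(G,t\mathcal D)^2=(d(t)+o(1))m$. The distance has variance at most one, so its mean is $(\sqrt{d(t)}+o(1))\sqrt m$.

(a) Condition on $\xi$. Let $P$ be the projection onto the span of $\xi$ and a fixed set of $\lfloor\eta'm\rfloor$ coordinate vectors. Consider

$$X=\max_{\|z\|_2=1,\ 0\le\phi\le\pi/2}
\Big[\cos\phi\,\|PAz\|_2+\sin\phi\,\big(\sqrt m-\|(I-P)Az\|_2\big)-\zeta f(z)\Big].$$

Apply (14) with $w_{ij}=w\cos\phi+w'\sin\phi$. The outer index is $(z,\phi,w)$, with $w$ a unit vector in the range of $P$. The inner index $w'$ is a unit vector in its kernel. Since $\langle G,z\rangle-\zeta f(z)\le\mathrm{dist}(G,\zeta\mathcal D)$,

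$$EX\le E\,\mathrm{dist}(G,\zeta\mathcal D)+2E\|PG'\|_2+E\big|\sqrt m-\|G'\|_2\big|
\le\big(\sqrt{d(\zeta)}+2\sqrt{\eta'}+o(1)\big)\sqrt m.$$

There are at most $(e/\eta')^{\eta'm}$ coordinate sets. For small $\eta'$, concentration and a union bound give $X\le(\sqrt{d(\zeta)}+\eta)\sqrt m$ for all of them. For the vectors in (a), one such projection satisfies $PAz=Az$. Maximizing over $\phi$ and using homogeneity proves (a).

(b) We may take $e$ to be a fixed unit vector. Define

$$X_t=\max_{\|w\|_2=1}\min_{\|z\|_2=1}\Big[tf(z)-\langle w,Az\rangle-\sqrt{m(1-\langle w,e\rangle^2)}\Big].$$

Apply (14) to $-A^T$. Almost surely $G\notin t\mathcal D$, and then $\min_{\|z\|_2=1}[tf(z)-\langle G,z\rangle]=-\mathrm{dist}(G,t\mathcal D)$. Hence

$$EX_t\le E|\langle G',e\rangle|+E(\|G'\|_2-\sqrt m)_+-E\,\mathrm{dist}(G,t\mathcal D).$$

It follows that $X_t\le-(\sqrt{d(t)}-o_P(1))\sqrt m$. This is uniform on compact intervals, since $X_t$ is $\sqrt n$-Lipschitz in $t$.

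Suppose that $A^Ta\in\mathcal D$ and $\langle a,e\rangle\ge\kappa$. Lemma 1(c) and $\|A^Ta\|_\infty\le1$ give $\|a\|_2\le C$. Thus $t=1/\|a\|_2$ lies in $[1/C,1/\kappa]$. For $w=ta$ we have $\langle w,Az\rangle\le tf(z)$ for all $z$. The bound on $X_t$ now gives

$$1-t^2\langle a,e\rangle^2\ge d(t)-o_P(1).$$

By (13), $\langle a,e\rangle\le\kappa+o_P(1)$. Linear programming duality provides $z$ with $Az=e$ and $f(z)\le\kappa+o_P(1)$.

If $\|z\|_1\le\sqrt k\|z\|_2$, Lemma 1(b) gives $\|z\|_2\le C/\sqrt m$. Otherwise the same bound follows from $f(z)\ge(\sqrt k-2\sqrt s)\|z\|_2$. ■

*Proof of Lemma 6:* By scaling, $Q(t)=t^pm^{-1}\sum_iH(\xi_i/t)$. The density asymptotics and dominated convergence give $t^\alpha EH(\xi_i/t)\to B_0$.

Split $H=\min(H,D)+(H-D)_+$. In $t^\alpha m^{-1}\sum_iH(\xi_i/t)$, the first part has variance $O(Dt^\alpha/m)=o(1)$. The limiting mean of the second part tends to zero as $D\to\infty$. This proves the claim for each fixed ratio $t/\tau$. Monotonicity of $Q$ gives uniformity. ■

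*Proof of Lemma 7:* All estimates below are uniform over the parameters and minimizers in the statement. Put

$$\sigma=\|u\|_2/\sqrt m,\qquad \lambda=\kappa\mu/\sqrt m\asymp\tau^{-b},\qquad
W_\lambda(t)=B_0t^{p-\alpha}+\tfrac12\lambda^2t^{2-p}.$$

*Step 1: The residual is sparse.* Since $p<1$, we can choose $c_M$ with $M\bar\mu(R)\le\bar\mu(c_MR)/160$. Apply Lemma 4 with radius $c_MR$, range constant $M^2$, and $t$ a suitable constant multiple of $\tau$. It gives $r+\sigma=O_P(\tau^{1-\alpha/2})$. Lemma 3 gives $\sigma\ge c\tau^{1-\alpha/2}$ with probability tending to one, where $c$ depends on $M$.

By Lemma 2, only $O(m\tau^{-\alpha})$ residuals satisfy $0<|v_i|\le\tau$. Moreover,

$$\#\{|v_i|>\tau\}\le\#\{|\xi_i|>\tau/2\}+4\|u\|_2^2/\tau^2=O_P(m\tau^{-\alpha}).$$

Thus $\|v\|_0=o_P(m)$.

*Step 2: A lower bound on the objective.* Define

$$\Phi(\sigma,r)=\frac{\sqrt{\sigma^2+r^2}-\sqrt{d(\zeta)}\,r-\sqrt{1-d(\zeta)}\,\sigma}{\kappa\zeta}.$$

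This function is homogeneous of degree one. By the Cauchy–Schwarz inequality, it is nonnegative and vanishes exactly when $r=\chi\sigma$. Step 1 and Lemma 5(a) give

$$\mu f(h)/m\ge\lambda\sigma+\lambda\Phi(\sigma,r)-o_P(\tau^{p-\alpha}).$$

Define $\hat t$ by $\sigma=\lambda\hat t^{\,2-p}$. Both $\hat t/\tau$ and its reciprocal are $O_P(1)$. We have

$$\lambda\sigma=\tfrac12\hat t^{\,p-2}\sigma^2+\tfrac12\lambda^2\hat t^{\,2-p},\qquad m\sigma^2=\|\xi-v\|_2^2.$$

Therefore (12) and Lemma 6 imply

$$\frac{F_\mu(\hat x)-\mu\|x\|_1}{m}\ge W_\lambda(\hat t)+\lambda\Phi(\sigma,r)-o_P(\tau^{p-\alpha}). \tag{15}$$

*Step 3: An upper bound on the objective.* Fix the ratio $t/\tau$. Let $v^0$ attain $Q(t)$, and set $e=\xi-v^0$. This vector is independent of $A$, and

$$\|e\|_2^2\le2mt^{2-p}Q(t)=O_P(m\tau^{2-\alpha}).$$

Take $z$ from Lemma 5(b). The last term of (12) is $O_P(\sqrt s\,\tau^{2-\alpha}/R)$, which is $o_P(\sqrt m\,\tau^{1-\alpha/2})$ because $R\ge\tau$. Hence

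$$\frac{F_\mu(x+z)-\mu\|x\|_1}{m}
\le\frac{\|v^0\|_p^p}{m}+\frac{\lambda\|e\|_2}{\sqrt m}+o_P(\tau^{p-\alpha})
\le W_\lambda(t)+o_P(\tau^{p-\alpha}). \tag{16}$$

The last step uses the arithmetic-geometric mean inequality and Lemma 6.

*Step 4: Comparison.* The unique minimizer of $W_\lambda$ is $t_\lambda=(B/\lambda^2)^{1/(2b)}\asymp\tau$. Apply (16) on an arbitrarily fine finite grid of ratios $t/\tau$, and compare with (15). This gives

$$W_\lambda(\hat t)-W_\lambda(t_\lambda)+\lambda\Phi(\sigma,r)\le o_P(\tau^{p-\alpha}).$$

Both the difference and the last term are nonnegative. With probability arbitrarily close to one, $\lambda\tau^b$, $\hat t/\tau$ and $r/\sigma$ lie in fixed compact sets, the first two away from zero. Consequently $\hat t/t_\lambda\to1$ and $r/\sigma\to\chi$ in probability. Finally, $\chi\lambda t_\lambda^{2-p}=V(\mu)$. ■

*Proof of Theorem 4:* We first estimate $\mu_c$. Suppose that $\Delta=\|x\|_1-\|z\|_1>0$, and put $r_z=\|z-x\|_2$. Then $\|z-x\|_1\le2\sqrt s\,r_z$, so Lemma 1(b) applies. We obtain

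$$\|A(z-x)\|_p^p\ge cmr_z^p,\qquad \Delta\le\sqrt s\min(r_z,R)\le\sqrt s\,r_z^pR^{1-p}. \tag{17}$$

Hence $\mu_c\ge c\bar\mu$. The choice $z=0$ gives $\mu_c\le2\bar\mu$.

If $\rho=0$, the unit vectors with ℓ_1-norm at most $2\sqrt s$ have Gaussian width $o(\sqrt m)$. Apply (6) on this set to the Lipschitz functions $(|t|^p-\eta)_+$, and let $\eta\to0$. Uniformly over the vectors above,

$$\|A(z-x)\|_p^p=(E|Z|^p+o_P(1))\,mr_z^p.$$

The bounds on $\Delta$ in (17) are equalities at $z=0$. This proves the formula for $\mu_c$.

Now fix $0<\eta<1/2$. Note that $V(\mu_c)\asymp\tau^{1-\alpha/2}=o(R)$. Since $p<\alpha$, we have $\|\xi\|_p^p=O_P(m)$, and hence $\|\xi\|_p^p/\bar\mu=o_P(\sqrt sR)$. We consider three ranges of $\mu$.

*Small parameters.* For $\mu\le\bar\mu/M$, apply Lemma 3 with $t=cM^{1/b}\tau$, followed by (7). This gives $r\ge c(M^{1/b}\tau)^{1-\alpha/2}$, with $c$ independent of $M$. For a large fixed $M\ge3$, this exceeds $V(\mu_c)$.

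*Large parameters.* Let $\mu\ge(1+\eta)\mu_c$. Choose $z$ with $\Delta>0$ and $\|A(z-x)\|_p^p\le(1+\eta/2)\mu_c\Delta$. By (17), $cm(\Delta/\sqrt s)^p\le C\bar\mu\Delta$, so $\Delta\ge c\sqrt sR$. The inequality $F_\mu(\hat x)\le F_\mu(z)$ gives

$$\sqrt s\,r\ge\|x\|_1-\|\hat x\|_1\ge\eta\Delta/3-\|\xi\|_p^p/\mu.$$

Thus $r\ge c\eta R$ with probability tending to one.

*Intermediate parameters.* Here either $r>c_MR$ or Lemma 7 applies. Since $V$ is decreasing, the three ranges together give

$$\mathrm{err}^*\ge(1-o_P(1))\,V((1+\eta)\mu_c).$$

For the reverse bound, take $\mu=(1-\eta)\mu_c$, increasing $M$ if necessary so that $\mu\ge\bar\mu/M$. Comparison with $x$ gives

$$\|u\|_p^p+\mu(\|\hat x\|_1-\|x\|_1)\le2\|\xi\|_p^p.$$

By the definition of $\mu_c$, this implies $\eta\|u\|_p^p\le2\|\xi\|_p^p=O_P(m)$. It also implies $\|h\|_1-2\sqrt s\,r\le o_P(\sqrt sR)$.

If $\|h\|_1\le\sqrt k\,r$, the first bound and Lemma 1(b) give $r=O_P(1)$. Otherwise the second gives $r=o_P(R)$. In both cases Lemma 7 applies, so

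$$\mathrm{err}^*\le(1+o_P(1))\,V((1-\eta)\mu_c).$$

Letting $\eta\to0$ completes the proof. ■
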